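# Approximating the conditional law of Volterra processes with bounded coefficients: a cryptographic threshold at decay exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Arabpour, Armstrong, Galimberti, Kratsios and Livieri approximate a Gaussian projection of the conditional law of a Volterra process with hidden volatility. We ask when a network of feasible size can approximate the conditional law itself. We study discrete-time Volterra equations with non-degenerate Gaussian noise, hidden coordinates, and coefficients bounded by $O(n^\alpha)$ at lag $n$, where $\alpha<-1$. Error is measured in expected total variation.

If $\alpha<-3/2$, or if the hidden factor is independent over time and enters additively, accuracy $\varepsilon$ is attained by $\mathrm{poly}(1/\varepsilon)$ Gaussians computed from the last $\mathrm{poly}(1/\varepsilon)$ observations, uniformly in time and dimension. When the coefficients are ReLU networks, a ReLU network of polynomial size computes this mixture. At $\alpha=-3/2$ the bounds acquire a polynomial factor in time.

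For every $\alpha\in(-3/2,-1)$, bounded history can fail. If one-way functions secure against circuits exist, polynomial size also fails, at constant accuracy. It fails for one fixed, time-inhomogeneous, scalar model. It also fails, as the dimension grows, for autonomous Lipschitz models with exactly the kernel $n^\alpha$.

## 1 Introduction

Forecasting a process with hidden stochastic volatility means computing
$$\pi_t=\mathbb P[X_{t+1}\in\cdot\mid X_{[0:t]}].$$
For a Volterra process this is an average over the whole hidden past. Arabpour et al. (2024) point out that the available bounds for measure-valued networks give no approximation of feasible size. They replace $\pi_t$ by a single Gaussian, a barycenter in a non-positively curved geometry, and approximate that Gaussian for kernels decaying like $n^\alpha$ with $\alpha<-1$. The barycenter is taken under the prior law of the hidden factor, and no increase in network size removes the resulting error.

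We treat $\pi_t$ itself, for equations with bounded coefficients in which the hidden factor may also follow Volterra dynamics.

**Informal Result.** *Suppose that one-way functions secure against circuits exist. Consider the equations with decay exponent $\alpha<-1$ whose coefficients are ReLU networks of size $S_f$. For every fixed bound on the coefficients, networks of size $\mathrm{poly}(S_f,t,1/\varepsilon)$ approximate $\pi_t$ to expected total variation error $\varepsilon$ when $\alpha\le-3/2$. When $\alpha>-3/2$ and the bound is large enough, they do not.*

| Hidden factor | Exponent | History | Network size |
|---|---|---|---|
| Volterra | $\alpha<-3/2$ | $\mathrm{poly}(1/\varepsilon)$ | $\mathrm{poly}(S_f/\varepsilon)$ |
| Volterra | $\alpha=-3/2$ | $t$ | $\mathrm{poly}(S_ft/\varepsilon)$ |
| Volterra | $-3/2<\alpha<-1$ | unbounded in general | superpolynomial in general |
| Independent, additive | $\alpha<-1$ | $\mathrm{poly}(1/\varepsilon)$ | $\mathrm{poly}(S_f/\varepsilon)$ |

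*Table 1. Complexity of the conditional law. Only the superpolynomial bound uses one-way functions.*

The exponent has a simple source. The past shifts the dynamics $n$ steps ahead by at most $n^{\alpha+1}$, and $n$ noisy steps can reveal a shift of size $n^{-1/2}$. This comparison concerns an outside observer. Hardness requires the dynamics themselves to detect the shift and restore it to order one, although all their long-range weights are small. Our main construction is a recursive amplifier that does so at every $\alpha>-3/2$. With it, a scalar noisy autoregression can run any Boolean circuit with polynomial slowdown.

**Outline.**

1. Section 2 collects the results that we quote.
2. Section 3 defines the processes and the networks.
3. Section 4 treats the memory of $\pi_t$.
4. Section 5 contains the approximation theorem.
5. Section 6 contains the lower bounds.

The proofs are in the appendices.

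### 1.1 Related Work

Bishop and Bonilla (2023) obtain time-uniform recurrent approximations of filters, assuming a contracting finite-dimensional sufficient statistic. Horvath et al. (2023) treat non-Markovian filters that are conditionally Gaussian. Song (2026) finds the state dimension needed to forecast linear long-memory processes. The laws studied here have none of these structures.

Our upper bound compiles the bootstrap particle filter (Gordon et al., 1993) into a network. Its analysis combines the standard martingale decomposition (Del Moral, 2004) with a truncation in the spirit of Chatterjee and Diaconis (2018). Long-time bounds for particle filters are known for Markov signals (van Handel, 2009; Douc et al., 2014), and Chronopoulou and Spiliopoulos (2015) apply particle filters to fractional volatility. Sharan et al. (2018) show that bounded information between past and future makes short windows accurate on time average. We use a related chain-rule argument, but need accuracy at every time.

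The condition $\alpha<-3/2$ is the square-summability condition of Johansson and Öberg (2003) for chains of infinite order. Berger et al. (2018) proved it sharp for uniqueness using hierarchical majorities, with transition rules that compute long majorities directly. Our equations can only form small linear sums. For attractive binary autoregressions, Gallesco et al. (2014) show that square-summability decides whether different pasts are indistinguishable in the far future. They ask whether such a chain with polynomial decay can have several stationary laws. Our scalar construction is time-inhomogeneous and does not settle that question.

Computing with bundles of unreliable components goes back to von Neumann (1956). Gupta et al. (2024) derive hardness of posterior sampling from one-way functions, for diffusion models. We know of no earlier result that locates the onset of such hardness at a kernel decay exponent.

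## 2 Background

The letters $K,c$ denote positive constants that may change between lines. They depend only on the parameters $\alpha,C$ of Section 3. Vectors carry the Euclidean norm and matrices the Frobenius norm.

Let $\mathbb Q$ be a law of $X_{[0:t+1]}$, with conditional law $\pi_t^{\mathbb Q}$, and let $F$ be a forecast based on $X_{[0:t]}$. Its error is
$$\mathcal E_{\mathbb Q}(F)=\mathbb E_{\mathbb Q}\,\mathrm{TV}(\pi^{\mathbb Q}_t,F)=\mathrm{TV}(\mathbb Q,\ \mathbb Q_{[0:t]}\otimes F).$$
Consequently
$$|\mathcal E_{\mathbb Q}(F)-\mathcal E_{\mathbb Q'}(F)|\le2\,\mathrm{TV}(\mathbb Q,\mathbb Q').\tag{2.1}$$

We quote three facts.

- **(F1)** (Yarotsky, 2017.) Multiplication on $[-B,B]^2$ is approximated within $\gamma$ by a ReLU network with $O(\log(2+B/\gamma))$ neurons and weights polynomial in $B$, for $B\ge1\ge\gamma$.
- **(F2)** (Bounded differences; McDiarmid, 1989.) Let $Y_r$ be independent centred vectors in a Hilbert space, with $\|Y_r\|\le y_r$ and $v=\sum y_r^2$. Then $\mathbb P[\|\sum Y_r\|>\sqrt v+x]\le e^{-x^2/2v}$.
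- **(F3)** (Rogozin, 1961.) Let $Y_1,\dots,Y_L$ be independent, each giving probability at most $0.9$ to every interval of length $1/2$. Then $\mathbb P[|\sum Y_i|\le1]\le K/\sqrt L$.

**Assumption 1 (One-way functions).** There is a one-way function secure against polynomial-size circuits.

By Håstad et al. (1999), this yields a pseudorandom generator: polynomial-size circuits $G_n:\{\pm1\}^n\to\{\pm1\}^{n^2}$ such that, for a uniform seed, polynomial-size circuits predict an output bit from the preceding ones with probability at most $1/2+o(1)$.

## 3 Problem Setting

The observed process $X$ takes values in $\mathbb R^d$ and the hidden process $Z$ in $\mathbb R^m$. They start from deterministic points and satisfy
$$X_{t+1}=X_t+\mu_t+\exp(V_t/2)W_t,\qquad Z_{t+1}=b_t+\xi_{t+1},$$
$$(\mu_t,V_t,b_t)=\sum_{r=1}^t f_{t,r}(X_r,Z_r).\tag{Volterra}$$
Here $W_t,\xi_t$ are independent standard Gaussian vectors, and the coefficients $f_{t,r}$ are measurable maps into $\mathbb R^d\times\mathrm{Sym}(d)\times\mathbb R^m$.

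**Definition 2 (Decay class).** For $\alpha<-1$, the model belongs to $\mathcal V(\alpha,C)$ if
$$\sup_{x,z}\|f_{t,r}(x,z)\|\le C(1+t-r)^\alpha\qquad(1\le r\le t).$$
It has an *independent factor* if each $f_{t,r}$ has vanishing third component and is the sum of a function of $x$ and a function of $z$. It is *autonomous fractional* if $f_{t,r}=(1+t-r)^\alpha f$ for a single map $f$.

**Example 3.** The processes of Arabpour et al. with bounded drift and volatility factor $\mathbf S_r=\psi_r(Z_r)$ correspond to
$$f_{t,r}(x,z)=\big(\kappa(t,r)\mu(t,x),\ \kappa(t,r)[\sigma(t,x)+\psi_r(z)],\ b_{t,r}(z)\big).$$
The choice $b_{t,r}=0$ covers every bounded factor that is independent over time.

A ReLU network has *size* at most $S$ if it has at most $S$ neurons, inputs and outputs included, and its weights and biases are at most $2^S$ in absolute value.

**Definition 4 (Mixture network).** A mixture network of size $S$, with history $H$ and $N$ components, is a ReLU network of size $S$ that maps $X_{[t-H:t]}$ to $(\mu^i,V^i)_{i\le N}$, with entries clipped to $[-S,S]$. Its forecast is
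$$\frac1N\sum_{i=1}^N\mathcal N\big(X_t+\mu^i,\exp V^i\big).\tag{3.1}$$

Negative times are omitted from the window. Each component in (3.1) is the Riemannian exponential readout of Arabpour et al., based at $\mathcal N(X_t,I)$.

## 4 Memory decay of the conditional law

Call a model in $\mathcal V(\alpha,C)$ *subcritical* if $\alpha<-3/2$ or if it has an independent factor. Put $g_{t,r}(x)=\mathbb Ef_{t,r}(x,\xi_1)$ when the factor is independent, and $g_{t,r}=0$ otherwise.

The *restart* $\mathbb P^s$ is the law of the model in which $f_{u,r}$ is replaced by $g_{u,r}$ whenever $r\le s\le u$. It agrees with $\mathbb P$ up to time $s$, and afterwards ignores $Z_{[0:s]}$. Write $\pi_t^s$ for its conditional law, evaluated on the observed path.

**Proposition 5 (Memory decay).** *For a subcritical model and all $t,H\ge1$, there is an integer $s\ge0$ in $[t-H,t]$ with*
$$\mathbb E\,\mathrm{TV}(\pi_t,\pi_t^s)\le KH^{-c}.$$

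*Proof.* See Appendix A.

## 5 Approximation at and below the threshold

**Theorem 6 (Polynomial approximation of the conditional law).** *Fix $\alpha<-1$ and $C$. There is $K=K(\alpha,C)$ such that the following hold for every model in $\mathcal V(\alpha,C)$, every $t\ge1$ and every $\varepsilon\in(0,1/2]$.*

1. *If the model is subcritical, there is a forecast $F$ of the form (3.1) with $\mathbb E\,\mathrm{TV}(\pi_t,F)\le\varepsilon$, whose parameters are measurable functions of $X_{[t-H:t]}$, with $H,N\le\varepsilon^{-K}$.*
2. *If, in addition, every $f_{u,r}$ is a ReLU network of size at most $S_f$, then $F$ can be taken to be a mixture network of size at most $(S_f/\varepsilon)^K$.*
3. *If $\alpha=-3/2$, both conclusions hold without subcriticality, with $H=t$, $N\le(t/\varepsilon)^K$ and size at most $(S_ft/\varepsilon)^K$.*

*Proof.* See Appendix B.

No smallness or contraction is required, and the dimensions enter only through $S_f$. The guarantee concerns paths drawn from the model. By Markov's inequality, the error is at most $\sqrt\varepsilon$ uniformly on a compact set of paths of probability at least $1-2\sqrt\varepsilon$.

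## 6 Hardness above the threshold

Let $\phi(z)=\max\{-1,\min\{1,z\}\}$, and consider the scalar recursion
$$\zeta_t=\sum_{1\le r<t}\lambda(t,r)\phi(\zeta_r)+\xi_t.\tag{6.1}$$
A *scalar volatility model* has $Z=\zeta$ and
$$X_{t+1}=X_t+\exp\big(\chi_t\phi(\zeta_t)/2\big)W_t,$$
with deterministic $\chi_t\in\{0,1\}$. It is a case of Example 3, with coefficient networks of constant size.

**Proposition 7 (Reliable computation).** *Fix $\alpha\in(-3/2,-1)$. There is $C=C(\alpha)$ with the following property. Let $G:\{\pm1\}^n\to\{\pm1\}^\ell$ be a Boolean circuit of size $J\ge\max\{n,\ell\}$, let $R\in\mathbb N_+$, and let $\delta\in(0,1/2]$. Put $y=\rho G(x)$, where $(\rho,x)$ is uniform on $\{\pm1\}^{n+1}$. Then there are:*

- *a kernel on $T\le(JR/\delta)^C$ times, with $|\lambda(t,r)|\le C(t-r)^\alpha$;*
- *times $r_{ij}\le T$ for $i\le\ell$ and $j\le R$, increasing lexicographically, with $r_{11}$ and all gaps at least $R/\delta$;*
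- *a law $\nu$ on $[-1,1]$ with $\nu(\{1\})\ge0.9$;*
- *a coupling of (6.1) with $y$ and with i.i.d. variables $O_{ij}\sim\nu$ independent of $y$,*

*such that*
$$\sum_{i,j}\mathbb E\,|\phi(\zeta_{r_{ij}})-y_iO_{ij}|\le\delta.$$

*Proof.* See Appendix C.

Thus the values at the times $r_{ij}$ reveal $y$ and almost nothing else about the computation.

**Theorem 8 (Lower bounds).** *Fix $\alpha\in(-3/2,-1)$. There is $C=C(\alpha)$ such that $\mathcal V(\alpha,C)$ contains the following models.*

1. *(Unbounded history.) A scalar volatility model such that, for every $H$, there are infinitely many $t$ at which every forecast based on $X_{[t-H:t]}$ has error greater than $1/20$.*
2. *(Time.) Under Assumption 1, a scalar volatility model and times $t_n\to\infty$ such that mixture networks with error at most $1/20$ at time $t_n$ have size superpolynomial in $t_n$.*
3. *(Dimension.) Under Assumption 1, autonomous fractional models of dimensions $m_n\le d_n\to\infty$, and times $t_n\le d_n$, such that mixture networks with error at most $1/20$ at time $t_n$ have size superpolynomial in $d_n$. Each coefficient $f$ is $C$-Lipschitz and is a ReLU network of size $\mathrm{poly}(d_n)$.*

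*Proof.* See Appendix D.

In parts 2 and 3 the network may read the whole observed path, and its weights may depend arbitrarily on the model. Theorems 6 and 8 together give the Informal Result.

## 7 Conclusion

For subcritical equations with bounded network coefficients, the error of the Gaussian projection can be removed at polynomial cost, uniformly in time. Slower decay is harmless when the hidden factor is independent. When the factor feeds back on itself, decay slower than $n^{-3/2}$ permits hidden computation, and under Assumption 1 polynomial approximation fails in general.

### Future Research

We have not determined whether the dependence on $t$ at $\alpha=-3/2$ is necessary, or whether hardness occurs for a stationary scalar model. Theorem 6 asserts that suitable weights exist. Learning them from one trajectory is a separate problem.

## Appendix A. Proof of Proposition 5

Write $\mathcal F_s=\sigma(X_{[0:s]},Z_{[0:s]})$, and $\mathbb E^s$ for expectation under $\mathbb P^s$. All transition densities are positive, so Bayes' formula defines the conditional laws below on every path.

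**Lemma 9.** *Let $p,q$ be the densities of $\mathcal N(\mu,e^V)$ and $\mathcal N(\mu',e^{V'})$, with $\|V\|,\|V'\|\le B$. Put $\theta=e^{-2B}/2$. Then, in any dimension,*
$$\theta\,\mathrm{KL}(p\|q)\le\log\int p^{1+\theta}q^{-\theta}\le K_B\big(\|\mu-\mu'\|^2+\|V-V'\|^2\big).$$

*Proof.* The first inequality is Jensen's. After an affine change of variables, $q=\mathcal N(0,I)$ and $p=\mathcal N(v,\mathrm{diag}(1+\delta_i))$, where
$$e^{-2B}\le1+\delta_i\le e^{2B},\qquad \|v\|^2\le e^B\|\mu-\mu'\|^2,\qquad \sum\delta_i^2\le e^{4B}\|V-V'\|^2.$$
The logarithm of the integral equals
$$\sum_i\left[\frac{\theta(1+\theta)v_i^2}{2(1-\theta\delta_i)}-\frac\theta2\log(1+\delta_i)-\frac12\log(1-\theta\delta_i)\right].$$
Here $|\theta\delta_i|\le1/2$, and the linear terms of the two logarithms cancel. ∎

For $u\ge s$, let $\Delta_u=\sum_{r\le s}[f_{u,r}(X_r,Z_r)-g_{u,r}(X_r)]$. This is the term removed by the restart, and it is $\mathcal F_s$-measurable.

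**Lemma 10.** *For a subcritical model there are $\theta\in(0,1)$ and $\beta,D>0$, depending only on $\alpha,C$, such that on $\mathcal F_{t+1}$*
$$\mathbb E\Big(\frac{d\mathbb P}{d\mathbb P^s}\Big)^\theta\le D,\qquad \mathbb E^s\Big(\frac{d\mathbb P^s}{d\mathbb P}\Big)^\theta\le D,\tag{A.1}$$
*and $\mathbb E\sum_{u\ge s+\ell}\|\Delta_u\|^2\le K\ell^{-\beta}$ for $\ell\ge1$. If $\alpha=-3/2$, then (A.1) holds with $D=(2t)^K$.*

*Proof.* Apply Lemma 9 to the transitions of $(X,Z)$, conditioning successively from time $t$ back to time $s$. Both expectations in (A.1) are at most $\mathbb E\exp(K\sum_{u=s}^t\|\Delta_u\|^2)$. The bound $\|\Delta_u\|\le K(1+u-s)^{\alpha+1}$ proves all the claims for $\alpha\le-3/2$, except the tail bound for an independent factor at $\alpha=-3/2$.

Now let the factor be independent, with any $\alpha<-1$. Then $(\Delta_u)_{u\ge s}=\sum_{r\le s}Y_r$ is a sum of independent centred vectors in $\ell^2$, with
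$$\|Y_r\|^2\le K(1+s-r)^{2\alpha+1}.$$
These bounds are summable. After removing a fixed number of the most recent terms, their sum $v$ is as small as we wish, and (F2) bounds the exponential moment. The removed terms are bounded. Finally, orthogonality gives the tail bound with $\beta=-2\alpha-2$. ∎

By Hölder's inequality, every $\mathcal F_{t+1}$-measurable $U\in[0,1]$ satisfies
$$\mathbb E^sU\le D(\mathbb EU)^\gamma,\qquad \mathbb EU\le D(\mathbb E^sU)^\gamma,\qquad \gamma=\frac\theta{1+\theta}.\tag{A.2}$$

*Proof of Proposition 5.* If $t\le H$, take $s=0$. Otherwise put $\ell=\lfloor\sqrt H\rfloor$ and $s_j=t-H+j\ell$ for $0\le j\le\ell$. Let $\pi_{t|u}$ and $\pi^s_{t|u}$ be the laws of $X_{t+1}$ given $(X_{[0:t]},Z_{[0:u]})$ under $\mathbb P$ and $\mathbb P^s$.

**Step 1: An uninformative block.** The chain rule gives
$$\sum_{j<\ell}\mathbb E\,\mathrm{KL}(\pi_{t|s_{j+1}}\|\pi_{t|s_j})\le\mathbb E\,\mathrm{KL}(\pi_{t|t}\|\pi_{t|s_0})\le K.$$
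The last bound follows from Lemma 9 and convexity, since $\pi_{t|s_0}$ is a mixture of Gaussians whose parameters lie within $K$ of those of $\pi_{t|t}$. Hence some $s=s_j$ satisfies $\mathbb E\,\mathrm{KL}(\pi_{t|s+\ell}\|\pi_{t|s})\le K/\ell$.

**Step 2: The restart matters little after the block.** Given $\mathcal F_{s+\ell}$, the divergence between the continuations under $\mathbb P$ and $\mathbb P^s$ is at most $K\sum_{u\ge s+\ell}\|\Delta_u\|^2$. Marginalize to $X$ and keep the last term of the chain rule. This gives $\mathbb E\,\mathrm{KL}(\pi_{t|s+\ell}\|\pi^s_{t|s+\ell})\le K\ell^{-\beta}$. Step 1, Pinsker's inequality and (A.2) now yield
$$\mathbb E^s\,\mathrm{TV}(\pi_{t|s},\pi^s_{t|s+\ell})\le KH^{-c}.$$

**Step 3: Averaging out the hidden variables.** Condition on $(X_{[0:t]},Z_{[0:s]})$ under $\mathbb P^s$. This leaves $\pi_{t|s}$ unchanged and turns $\pi^s_{t|s+\ell}$ into $\pi^s_{t|s}$. The latter equals $\pi^s_t$, because the restart ignores $Z_{[0:s]}$. By convexity and (A.2),
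$$\mathbb E\,\mathrm{TV}(\pi_{t|s},\pi^s_t)\le KH^{-c}.$$
Conditioning on $X_{[0:t]}$ under $\mathbb P$ completes the proof. ∎

## Appendix B. Proof of Theorem 6

**Step 1: A finite window.** In the subcritical case, choose $H_0=\mathrm{poly}(1/\varepsilon)$ and $s\ge t-H_0$ so that the error in Proposition 5 is at most $\varepsilon/2$. Let $\delta>0$ be a tolerance to be fixed in Step 4.

Obtain $\mathbb Q$ from $\mathbb P^s$ by deleting $g_{u,r}$ for $u\ge s$ and $r\le s-H_1$. By Lemma 9, their divergence on $\mathcal F_{t+1}$ is at most $KH_0H_1^{2\alpha+2}$. So $\mathrm{TV}(\mathbb P^s,\mathbb Q)\le\delta$ for some $H_1=\mathrm{poly}(H_0/\delta)$. The model $\mathbb Q$ is again a subcritical member of $\mathcal V(\alpha,C)$. Its transitions from time $s$ onward use neither $Z_{[0:s]}$ nor observations before $s-H_1$.

For part 3, take $s=0$ and $\mathbb Q=\mathbb P$. Steps 2 and 3 take place under $\mathbb Q$.

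**Step 2: The particle filter.** Let $\eta_j$ be the law of $Z_{[s+1:j]}$ given $X_{[0:j]}$. For a hidden path $z$, let $w_j(z)$ be the transition density at the observed $X_{j+1}$. Let $M_j$ be the Markov kernel that appends $Z_{j+1}$ to $z$. Since $X_{j+1}$ and $Z_{j+1}$ are conditionally independent,
$$\eta_{j+1}(\psi)=\eta_j(w_jM_j\psi)/\eta_j(w_j).$$

Start with $N$ empty paths at time $s$. Each particle of generation $j+1$ independently selects a parent with probability proportional to $w_j$, and extends it by $M_j$. Write $\eta_j^N$ for the empirical measure. Let $\hat\pi$ be the average of the $N$ Gaussian transitions of generation $t$, and put
$$\Lambda_j=\prod_{i=s}^{j-1}\frac{\eta_i^N(w_i)}{\eta_i(w_i)}.$$
The density ratio $\hat\pi/\pi_t^{\mathbb Q}$ at $X_{t+1}$ is $\Lambda_{t+1}/\Lambda_t$. Therefore
$$\mathbb E\,\mathrm{TV}(\pi_t^{\mathbb Q},\hat\pi)=\mathbb E(1-\Lambda_{t+1}/\Lambda_t)_+\le\mathbb E|\Lambda_t-1|+\mathbb E|\Lambda_{t+1}-1|.\tag{B.1}$$

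Fix $\tau\in\{t,t+1\}$. With $q$ denoting densities under $\mathbb Q$, set
$$h_j(z)=\frac{q(X_{[j+1:\tau]}\mid X_{[0:j]},Z_{[s+1:j]}=z)}{q(X_{[j+1:\tau]}\mid X_{[0:j]})}.$$
Then $h_s=h_\tau=1$ and $h_j=w_jM_jh_{j+1}/\eta_j(w_j)$. Given $X$, the sequence $\Lambda_j\eta_j^N(h_j)$ is thus a martingale from $1$ to $\Lambda_\tau$. The same one-step calculation gives $\mathbb E[\Lambda_j\eta_j^N(\psi)\mid X]=\eta_j(\psi)$.

Given the earlier generations, $\Lambda_j$ is known and generation $j$ is i.i.d. Split $h_j$ at a level $B$. Given $X$, the $j$-th martingale increment then has mean absolute value at most
$$B/\sqrt N+2\eta_j(h_j\mathbf 1_{h_j>B}).$$
By Bayes' formula, $\eta_j(h_j\mathbf 1_{h_j>B})$ averages over $X$ to $\mathbb Q[h_j(Z_{[s+1:j]})>B]$.

Let $q^j$ denote densities under the restart of $\mathbb Q$ at $j$. Then
$$h_j(Z_{[s+1:j]})=\frac{q(X_{[j+1:\tau]}\mid\mathcal F_j)}{q^j(X_{[j+1:\tau]}\mid X_{[0:j]})}\cdot\frac{q^j(X_{[j+1:\tau]}\mid X_{[0:j]})}{q(X_{[j+1:\tau]}\mid X_{[0:j]})}.$$
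The first factor is $d\mathbb Q/d\mathbb Q^j$ restricted to $\mathcal F_j\vee\sigma(X_{[0:\tau]})$. Its $\theta$-th moment is at most $D$, by (A.1) and Jensen's inequality. The second factor has mean one. Hence $\mathbb Q[h_j>B]\le2DB^{-\theta/2}$ for $B\ge1$.

With $B=N^{1/4}$, the right side of (B.1) is at most $10D(t-s+1)N^{-\theta/8}$. This is at most $\delta$ for some $N=\mathrm{poly}(D,t-s+1,1/\delta)$.

**Step 3: Compilation into a network.** Select each parent by maximizing $\log w_j$ plus independent standard Gumbel variables, which gives the required selection probabilities. The Gumbel density is bounded. Hence, outside an event of probability $\delta$:

- any two scores in the same selection differ by at least $\gamma_0$;
- all auxiliary random numbers, and all observed increments since time $s$, are at most $B_0$ in absolute value.

Here $B_0$ and $1/\gamma_0$ are polynomial in $S_f,N,t-s+1,1/\delta$.

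Treat the auxiliary numbers as biases. The parameters $(\mu_j,V_j,b_j)$ of a particle are sums of coefficient networks, because $g_{u,r}$ is zero or differs from $f_{u,r}(\cdot,0)$ by a constant. Extending a path is an affine operation. Up to a constant,
$$\log w_j=-\tfrac12\operatorname{tr}V_j-\tfrac12(X_{j+1}-X_j-\mu_j)^\top e^{-V_j}(X_{j+1}-X_j-\mu_j).$$
As $\|V_j\|\le K$, a Taylor polynomial and (F1) compute this within $\gamma_0/4$ at polynomial size.

If $\hat s_i$ are the computed scores, then $\min\{1,(2/\gamma_0)(\hat s_i-\max_{i'\ne i}\hat s_{i'})_+\}$ is exactly the indicator of the selected parent. Its path is copied, after rescaling, by
$$\omega(e,a)=(a+e-1)_+-(-a+e-1)_+,\tag{B.2}$$
which equals $ea$ for $e\in\{0,1\}$ and $|a|\le1$.

The network therefore reproduces $\hat\pi$ outside the exceptional event. By averaging, some fixed choice of the auxiliary numbers, all bounded by $B_0$, gives a mixture network $F$ with $\mathcal E_{\mathbb Q}(F)\le K\delta$. For measurable coefficients, fix the auxiliary numbers directly after Step 2.

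**Step 4: Return to $\mathbb P$.** For part 3, take $\delta=\varepsilon/K$. In the subcritical case, (2.1) gives $\mathbb E^s\mathrm{TV}(\pi_t^s,F)\le K\delta$, and (A.2) gives $\mathbb E\,\mathrm{TV}(\pi_t^s,F)\le K\delta^\gamma$. Choose $\delta$ to be a power of $\varepsilon$ that makes this at most $\varepsilon/2$. ∎

## Appendix C. Proof of Proposition 7

### C.1 Wirings

In (6.1), call the times *sites* and the values $\phi(\zeta_r)$ *spins*. A *link* of weight $w$ from a set $I$ to a later set $I'$ adds $w$ to $\lambda(t,r)$ for all $t\in I'$ and $r\in I$. Its *span* is the smallest interval containing both sets.

A *layer* is a family of links with a common weight $w$ and disjoint spans. Its *cost* is $|w|N^{-\alpha}$, where $N$ is the greatest length of a span. A *wiring* is a finite sum of layers, and its cost is the sum of their costs. A wiring of cost $C$ satisfies $|\lambda(t,r)|\le C(t-r)^\alpha$. We prove Proposition 7 with a wiring of bounded cost, a fact needed again in Appendix D.

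### C.2 The amplifier

We use three devices, each an interval of sites with internal links.

- A *sensor* has a set of input sites. On input $h$, the number $h$ is added to the right side of (6.1) at each of them. The output is the last spin.
- An *emitter* has a set of output sites. When its first spin is $o$, its output $B(o)$ is the average spin on that set.
- A *relay* is a sensor whose last site is also the first site of an emitter.

At level $0$ each device is a single site. For large absolute constants $A\in\mathbb N$ and $h_0$, put
$$M_k=A^24^k,\qquad h_{k+1}=(k+1)2^{-k}h_k,\qquad a_k=\mathbb EB_k(1),$$
where $B_k$ is the output of a level-$k$ emitter. The devices of level $k+1$ are built from those of level $k$.

- The sensor consists of $M_k$ relays, all receiving the input, followed by one sensor. That sensor receives $h_k/a_k$ times the sum of the relay outputs.
- The emitter consists of one emitter followed by $M_k$ relays, each receiving $2h_k/a_k$ times its output. The output sites are those of the relays.

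All internal weights are positive. So, for fixed noise, outputs are non-decreasing in inputs. Negating the input and the noise negates the output.

Say that a variable $O\in[-1,1]$ has *bias at least $p$* if $\mathbb E\psi(O)\ge p\,\psi(1)$ for every odd non-decreasing $\psi$. Let $e_k=1/20+6000A^{-2}\sum_{j=1}^kj^{-2}$, which is at most $1/10$ for large $A$.

**Lemma 11 (Amplifier).** *For every $k$:*

1. *On input $h\ge0$, the output of a level-$k$ sensor has bias at least $(1-e_k)\min\{h/h_k,1\}$.*
2. *We have $a_k\ge2^{-k}$, $\ \mathbb P[B_k(1)\ge a_k/2]\ge1-e_k$, and $\mathbb EB_k(o)^2\le8a_k^2$ for all $o\in[-1,1]$.*

*Proof.* At level $0$, part 2 is immediate. For part 1, pairing $z$ with $-z$ in the Gaussian integral gives
$$\mathbb E\psi(\phi(h+\xi))\ge\psi(1)\,\mathbb P[|\xi-1|<h].$$
This probability is increasing in $h$, has positive slope at $0$, and tends to $1$. So part 1 holds for large $h_0$. Assume the lemma at level $k$, and write $M=M_k$.

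**Step 1: The emitter.** Apply part 1 to $\psi(o)=\mathbb EB_k(o)$. The mean output of a relay always lies in $[-a_k,a_k]$, and it is at least $0.9a_k$ on inputs $h\ge h_k$.

When $o=1$, the $M$ relays receive such an input with probability at least $1-e_k$. Hence $0.71a_k\le a_{k+1}\le a_k$. Given such an input, Chebyshev's inequality shows that their average falls below $a_k/2$ with probability at most $50/M\le e_{k+1}-e_k$. For any $o$, the second moment of the average is at most $(1+8/M)a_k^2\le8a_{k+1}^2$. This proves part 2.

**Step 2: Reduction for the sensor.** By monotonicity it suffices to treat $h=xh_{k+1}$ with $0\le x\le1$. The sensors inside the $M$ relays have i.i.d. outputs $O_i$ of bias at least $p=(1-e_k)h/h_k$. Put
$$v=p\sqrt M\ge0.9A(k+1)x.$$
Fix an odd non-decreasing $\psi$ with $\psi(1)=1$. Let $\Gamma(u)$ be the mean of $\psi$ at the output of a level-$k$ sensor with input $h_ku$. Then $\Gamma$ is odd, non-decreasing and bounded by $1$, and $\Gamma\ge1-e_k$ on $[1,\infty)$. We must show that
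$$\mathbb E\Gamma(Y)\ge(1-e_{k+1})x,\qquad Y=a_k^{-1}\sum_{i=1}^MB_k^{(i)}(O_i),\tag{C.1}$$
where the $B_k^{(i)}$ are independent emitters.

Define $O_i'$ to have the same magnitude as $O_i$. Its sign is fair if the magnitude is below $1$, and has mean $p$ otherwise. Splitting a non-decreasing test function into its even and odd parts shows that $O_i$ stochastically dominates $O_i'$. We may therefore replace $O_i$ by $O_i'$ in (C.1). Note that $\mathbb P[|O_i|=1]\ge\mathbb P[|\xi|\ge1]>1/4$.

**Step 3: Large signals.** Now $\mathbb EY\ge Mp/4$ and $\operatorname{Var}Y\le8M$. If $Mp\ge8$, Chebyshev's inequality gives $\mathbb P[Y<1]\le512/v^2$. Hence, for $v>0$,
$$\mathbb E\Gamma(Y)\ge1-e_k-1024/v^2.\tag{C.2}$$
This bound is trivial if $Mp<8$.

**Step 4: Small signals.** Condition on the magnitudes. Let $\Sigma$ be the sum of those $O_i'$ that have magnitude $1$, and put $F(j)=\mathbb E[\Gamma(Y)\mid\Sigma=j]$. The function $F$ is odd and non-decreasing.

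Given $\Sigma=j$, the variable $Y$ has mean $j$ and variance at most $8M$. So $F(j)\ge0.7$ for $j\ge10\sqrt M$. Also $\mathbb P[\Sigma=-j]\le e^{-2pj}\,\mathbb P[\Sigma=j]$ for $j>0$. Pairing $j$ with $-j$ gives
$$\mathbb EF(\Sigma)\ge0.7\,(1-e^{-20v})\,\mathbb P[\Sigma\ge10\sqrt M].$$
For large $M$, with probability at least $1/2$ there are at least $M/8$ magnitudes equal to $1$. On that event, comparison with fair signs and the central limit theorem bound the last probability below by an absolute constant. Thus
$$\mathbb E\Gamma(Y)\ge c_0\min\{v,1\},\tag{C.3}$$
where $c_0\in(0,1/2)$ does not depend on $k$ or on $A$, provided $A$ is large.

**Step 5: Choice of $A$.** Take $A$ large in terms of $c_0$.

- If $x\le c_0$, then (C.3) gives $\mathbb E\Gamma(Y)\ge x$.
- If $c_0\le x\le1/2$, then (C.2) gives $\mathbb E\Gamma(Y)\ge1/2\ge x$.
- If $x\ge1/2$, then (C.2) gives $\mathbb E\Gamma(Y)\ge1-e_{k+1}$.

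This proves (C.1). ∎

We now compute the cost. A level-$k$ emitter has $n_k=\prod_{j<k}M_j$ output sites. A level-$k$ relay has length $L_k=\prod_{j<k}(2M_j+1)$, and its sensor has length at least $n_k$. Hence
$$n_k=2^{k^2+O(k)},\qquad L_k=2^{k^2+O(k)},\qquad h_k=2^{-k^2/2+O(k\log k)}.$$
In any collection of disjoint devices, the links introduced at level $k+1$ form two layers, one for sensors and one for emitters. Each layer has cost at most
$$\varkappa_k=\frac{2h_k}{a_kn_k}L_{k+1}^{-\alpha}=2^{-(\alpha+3/2)k^2+O(k\log k)}.\tag{C.4}$$
This is summable because $\alpha>-3/2$.

### C.3 Running a circuit

Fix a level $k$ and a number $\delta_0\le1/20$ with $1/\delta_0\in\mathbb N$. Both are chosen in Step 5. Put $L=\delta_0^{-4}$.

**Step 1: Gates.** A *gate* consists of $L$ level-$k$ relays with a common input $h_ku$. We call $u$ its *drive*. Its *value* $Y$ is the average relay output divided by $a_k$. Links can make a drive equal to any linear combination of earlier values.

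Given the past, $Y$ has variance at most $8/L$ and mean $\Gamma(u)$, where $\Gamma$ is odd, non-decreasing, and takes values in $[0.9,1]$ for $u\ge1$. So
$$|Y-\Gamma(u)|\le\delta_0\tag{C.5}$$
except with probability $8\delta_0^2$. A gate *carries* the sign $b$ if $bY\in[0.85,1.05]$. Under (C.5), it does so whenever $bu\ge1$.

**Step 2: Random signs and logic.** In a gate with drive $0$, each relay output exceeds $a_k/2$ with probability at least $0.1$, and falls below $-a_k/2$ with the same probability. By (F3), $|LY|\ge1$ except with probability $K\delta_0^2$. A second gate with drive $LY$ then carries the sign of $Y$. This sign is fair, with ties broken by an independent coin.

Generate $n+1$ such signs, and write them as $\rho,\rho x_1,\dots,\rho x_n$. Let $\mathcal G$ be the event that these generations succeed and that (C.5) holds for every gate, including those below. We work on $\mathcal G$.

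Represent a Boolean value $b$ by a gate carrying $\rho b$. The drive $-2Y$ gives negation. The drive $2(Y_1+Y_2+Y_3)$ gives the majority, since $2(0.85+0.85-1.05)>1$. Taking the third sign to be $-\rho$ gives conjunction. With $O(J)$ gates we obtain gates carrying $y_1,\dots,y_\ell$.

**Step 3: Erasing the amplitudes.** The magnitudes of these values could reveal information about the seed. We remove that information as follows.

Suppose that $y_iY\in[u,(1+\vartheta)u]$, for deterministic $u\ge0.85$ and $0<\vartheta\le1/4$. Initially $u=0.85$ and $\vartheta=1/4$. Consider the multipliers $w=2(1+\vartheta)^j<6$, for integers $0\le j<1/\vartheta$. The intervals $w[u,(1+\vartheta)u]$ lie in $[1,\infty)$ and have disjoint interiors. Since $\Gamma$ increases by at most $0.1$ on $[1,\infty)$, it increases by at most $\vartheta/10$ on one of them.

Add a gate with drive $wY$ for that multiplier. Its value satisfies the same condition with
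$$u'=\Gamma(wu)-\delta_0\ge0.85,\qquad \vartheta'=\vartheta/8+3\delta_0.$$
After $O(\log(1/\delta_0))$ repetitions, $\vartheta\le4\delta_0$. The same multipliers and intervals serve every $i$. Call the final values $Y_i$.

**Step 4: Display.** The mean output of a sensor is also non-decreasing, and lies in $[0.9,1]$ for drives at least $1$. By the same argument, there is $w\in[2,6)$ such that this mean varies by at most $\delta_0$ on $w[u,(1+\vartheta)u]$.

After all the gates, place $R$ level-$k$ sensors with drive $wY_i$, for $i=1,\dots,\ell$ in turn. Their last sites are the $r_{ij}$. Define $y_iO_{ij}$ to be the output that the same sensor would give, with the same noise, on the drive $y_iwu$.

Given all the gates, the $O_{ij}$ are i.i.d. with a fixed law $\nu$. Taking $\psi=\mathbf 1_{\{1\}}-\mathbf 1_{\{-1\}}$ in Lemma 11 shows that $\nu(\{1\})\ge0.9$. On $\mathcal G$, monotonicity gives $y_i\phi(\zeta_{r_{ij}})\ge O_{ij}$, and the difference has conditional mean at most $\delta_0$. The sum in Proposition 7 is therefore at most $\ell R(\delta_0+2\mathbb P[\mathcal G^c])$.

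**Step 5: Parameters.** We have $\mathbb P[\mathcal G^c]\le KJ\delta_0^2\log(1/\delta_0)$. So the sum is at most $\delta$ for some $1/\delta_0=\mathrm{poly}(JR/\delta)$.

Let $U=\mathrm{poly}(JR/\delta)$ bound the total number of gates, display sensors and links between them. Then $T\le ULL_k$. No multiplier exceeds $L$ in absolute value, so each such link has weight at most $h_k/(a_kn_k)$ in absolute value. Counting each as a layer, their total cost is at most $U(UL)^{3/2}\varkappa_k$.

By (C.4), some $k$ with $k^2=O(\log(JR/\delta))$ makes this cost at most $1$ and gives $n_k\ge R/\delta$. Then $T$ is polynomial in $JR/\delta$, the gaps are as claimed, and the whole wiring has cost at most $1+2\sum_j\varkappa_j$. ∎

## Appendix D. Proof of Theorem 8

Call the times $r_{ij}$ *visible*, and let $\chi$ be their indicator. The *ideal model* replaces the visible spins by $y_iO_{ij}$. For $O\sim\nu$ and an independent standard Gaussian $W$, put
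$$c_\pm=\mathbb E\cos(e^{\pm O/2}W)=\mathbb E\exp(-e^{\pm O}/2).$$
Since $\nu(\{1\})\ge0.9$, we have $c_+\le0.32$ and $c_-\ge0.77$.

### D.1 Proof of part 2

Apply Proposition 7 to the generator $G_n$, with $R=n^3$ and $\delta=1/n$. Concatenate the resulting blocks for $n=2,3,\dots$, with no links between blocks. This defines one scalar volatility model in $\mathcal V(\alpha,C)$, whose $n$-th block ends by time $\mathrm{poly}(n)$. Write $D_r=X_{r+1}-X_r$.

**Step 1: Passing to the ideal model.** By Lemma 9 and Pinsker's inequality, the law $\mathcal N(0,e^v)$ is Lipschitz in $v\in[-1,1]$ for total variation. Idealizing block $n$ thus changes the law of $X$ by $O(1/n)$. By (2.1), a forecast with error at most $1/20$ has error at most $1/20+o(1)$ in the ideal model, where we now work.

**Step 2: The conditional law knows a bit.** The string $y$ has at most $n+1$ bits of entropy. So some $y_i$ has conditional entropy at most $(n+1)/n^2$ given $y_1,\dots,y_{i-1}$, and can be guessed from them with error $o(1)$. Set $t=t_n=r_{i1}$.

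For each $i'<i$, the average of $\cos D_{r_{i'j}}$ over $j$ determines $y_{i'}$ with error $O(1/R)$. Hence $X_{[0:t]}$ determines $y_i$ with error $o(1)$. Since $\mathbb E[\cos D_t\mid X_{[0:t]}]=\mathbb E[c_{y_i}\mid X_{[0:t]}]$, this conditional mean is within $o(1)$ of $c_{y_i}$ in $L^1$. The forecast's estimate $\hat c$ of it therefore satisfies
$$\mathbb E|\hat c-c_{y_i}|\le0.1+o(1).\tag{D.1}$$

**Step 3: Breaking the generator.** Compute $\hat c$ within $0.005$, and guess $y_i=1$ exactly when the result is below $0.545$. A wrong guess requires $|\hat c-c_{y_i}|\ge0.22$. By (D.1), this has probability at most $0.46$ for large $n$.

In the ideal model, $X_{[0:t]}$ is a function of $y_1,\dots,y_{i-1}$ and of auxiliary variables independent of $(\rho,x)$: the $O_{i'j}$, the Gaussian noises and the earlier blocks. By averaging, fix $\rho$ and these variables, with polynomially bounded values, so that the probability of a wrong guess is at most $0.47$. Each increment depends on at most one bit, so $X_{[0:t]}$ becomes an affine function of the first $i-1$ bits of $G_n(x)$.

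Suppose the forecast is a mixture network of size $S$. Its estimate for coordinate $a$ of the increment is
$$\hat c=\frac1N\sum_j\cos(\mu^j_a)\exp\big(-(e^{V^j})_{aa}/2\big).$$
The weights are at most $2^S$ and the outputs at most $S$ in absolute value. Rounding all constants to $\mathrm{poly}(S,n)$ bits therefore gives a Boolean circuit of size $\mathrm{poly}(S,n)$ that computes $\hat c$ within $0.005$. This circuit predicts bit $i$ of $G_n(x)$ with probability at least $0.53$. So no polynomial in $n$ bounds $S$ for infinitely many $n$. ∎

### D.2 Proof of part 1

Use the same construction with the constant circuit $G=(1,1)$, with $R=n$ and $\delta=1/n$. Then $y=(\rho,\rho)$. Take $t=r_{21}$. The first display determines $\rho$ with error $O(1/n)$, so a forecast with error at most $1/20$ again satisfies (D.1).

For fixed $H$ and large $n$, the last $H$ increments are pure noise. The first display contributes $O(\sqrt R)$ in mean absolute value to $X_{t-H}$. That variable also contains independent Gaussian noise of variance at least $R/\delta-1$. Hence the laws of $X_{[t-H:t]}$ given $\rho=1$ and $\rho=-1$ are at total variation distance $O(\sqrt\delta)$.

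Every estimate based on this window thus has $\mathbb E|\hat c-c_\rho|\ge(c_--c_+)/2-o(1)>0.2$, which contradicts (D.1). ∎

### D.3 Proof of part 3

Take the single block for $G_n$ from D.1, on the sites $1,\dots,T$.

**Step 1: Factoring out the fractional kernel.** We construct unit vectors $u_t$ and vectors $v_r$ in $\mathbb R^{T+1}$, with $\|v_r\|\le K$, such that
$$\lambda(t,r)=(t-r)^\alpha\langle u_t,v_r\rangle\qquad(r<t).\tag{D.2}$$
This is a standard Schur multiplier argument. The $2$-periodic extension of $|x|^{-\alpha}$ from $[-1,1]$ is even and Lipschitz. It therefore equals $\sum_j\gamma_j\cos(\pi jx)$ with $\sum|\gamma_j|<\infty$. The addition formula for the cosine gives vectors $p_t,q_r\in\ell^2$, of squared norm $\sum|\gamma_j|$, with
$$(t-r)^{-\alpha}=N^{-\alpha}\langle p_t,q_r\rangle\qquad(0\le t-r\le N).$$

Consider a layer of weight $w$, greatest span $N$ and cost $\varkappa$. Let $(\mathbf e_i)$ be orthonormal. Assign $\sqrt\varkappa\,\mathbf e_i\otimes p_t$ to each target site $t$ of its $i$-th link. Assign $\operatorname{sgn}(w)\sqrt\varkappa\,\mathbf e_i\otimes q_r$ to each source site $r$ of that link. All other target and source vectors are zero.

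Taking the direct sum over the layers gives (D.2), with squared norms at most $K$ times the total cost. Project the $v_r$ onto the span of the $u_t$, which has dimension at most $T$. Rescale so that $\|u_t\|\le1$. Finally, add a coordinate in which the $v_r$ vanish, and use it to make each $u_t$ a unit vector.

**Step 2: Reading the time from the state.** Let $X=(X',X'')\in\mathbb R^T\times\mathbb R^{T^4}$ start from $0$. The coefficient below does not act on $X''$, which is thus a standard Gaussian random walk. Put
$$\tau(x)=\sqrt{\pi/2}\;T^{-4}\|x''\|_1,\qquad \beta_r(x)=\min\big\{1,\ (2-10\sqrt T\,|\tau(x)-\sqrt r|)_+\big\}.$$
The functions $\beta_1,\dots,\beta_T$ have disjoint closed supports, and are $1$-Lipschitz for large $T$. For $r\le T$, the variable $\tau(X_r)$ has mean $\sqrt r$ and variance at most $T^{-3}$. So, with probability at least $1-100/T$,
$$\beta_r(X_r)=1\quad\text{for all }r\le T.\tag{D.3}$$

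**Step 3: The autonomous model.** Let $E_r$ be the diagonal matrix unit for coordinate $r$ of $X'$. With $\omega$ from (B.2), define
$$f(x,z)=\sum_{r=1}^T\omega\big(\beta_r(x),\phi(\langle u_r,z\rangle)\big)\,(0,\ \chi_rE_r,\ v_r).$$
Near any point at most one summand is non-zero. Hence $f$ is bounded and Lipschitz, with constants depending only on $\alpha$. It is a ReLU network of size $\mathrm{poly}(T)$. Take $f_{t,r}=(1+t-r)^\alpha f$, so that $d_n=T+T^4$ and $m_n=T+1$.

On the event (D.3), this process agrees up to time $T+1$ with the one in which $\beta_r(X_s)$ is replaced by $\mathbf 1_{r=s}$. By (2.1), we may work with the latter.

By (D.2), $\zeta_t=\langle u_t,Z_t\rangle$ then solves (6.1), with the i.i.d. standard noises $\langle u_t,\xi_t\rangle$. Given $\zeta$, all coordinates of all increments of $X$ are independent centred Gaussians. For visible $r\le t$, coordinate $r$ of $X'_{t+1}-X'_t$ has log-variance $(1+t-r)^\alpha\phi(\zeta_r)$. All other log-variances vanish.

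The weights $(1+t-r)^\alpha$ are summable, so passing to the ideal model again costs $O(1/n)$ in total variation. Let $D_r$ now denote coordinate $r$ of $X'_{r+1}-X'_r$. At visible times these variables have the same joint law with $y$ as in D.1. Moreover, $X_{[0:t]}$ involves only the visible spins before $t$, and each coordinate of each increment involves at most one of them. Steps 2 and 3 of D.1 therefore apply, with $a=t$. Since $t_n\le T\le d_n=\mathrm{poly}(n)$, part 3 follows. ∎
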